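# Implicit Regularization in Tensor Factorization Recovers Low-Rank Tensors, Up to a Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Razin and Cohen proposed that implicit regularization in deep learning is better described by rank than by norms. Their evidence for non-linear networks was experimental: gradient descent over an unconstrained tensor factorization completes low-rank tensors. We prove this phenomenon for gradient flow. For every order $N\ge3$, the flow from a small Gaussian initialization recovers an incoherent low-rank $d\times\cdots\times d$ tensor from a $\tilde O(1/d)$ fraction of its entries, even when the model can express every tensor. The recovery is exact as the initialization vanishes. We also show where the phenomenon ends. For $N=3$, a restricted isometry constant slightly below $d^{-1/2}$ guarantees recovery. With constant $d^{-1/2}$, the flow can instead converge to a tensor of rank $d-o(d)$, although the ground truth has polylogarithmic rank and is the unique solution of minimal rank.

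## 1 Introduction

An overparameterized neural network can fit its training data in many ways, and gradient descent tends to choose one that generalizes. Razin and Cohen [14] proved that this *implicit regularization* need not minimize any norm, even in matrix factorization, and suggested rank as a replacement. To test the suggestion beyond linear networks, they trained a *tensor factorization*, which is a two-layer network with multiplicative non-linearity [6]. It completed low-rank tensors accurately, and they left the explanation open.

**Conjecture 1** (based on [14], informally stated). *With small learning rate and small random initialization, gradient descent over a tensor factorization of unconstrained rank recovers a typical low-rank tensor from a small fraction of its entries.*

For matrices, recovery is known whenever the measurements satisfy a restricted isometry property with a small constant, which does not depend on the dimension [17]. If rank is what governs implicit regularization, one would expect the same for tensors.

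**Conjecture 2** (tensor analogue of [17], informally stated). *If the measurements have a small restricted isometry constant, depending only on the rank and conditioning of the ground truth, then the same procedure recovers the ground truth.*

Modeling small learning rate by gradient flow, as in [14], we prove the first conjecture and refute the second.

Theorem 1 treats rank $r$ tensors with nearly orthogonal factors. It shows that exactly $r$ components of the factorization grow, and that they converge to the components of the ground truth. The theorem covers the setting of the experiments in [14]: Gaussian ground truth factors, randomly observed entries, Gaussian initialization, and $d^{N-1}$ components. The algorithm has no regularizer, spectral initialization or knowledge of $r$.

Theorem 2 gives order three measurements with isometry constant $d^{-1/2}$ on which the flow selects a solution of nearly linear rank, orthogonal to the ground truth. Minimizing either rank or nuclear norm would have succeeded. Together, the two theorems determine the isometry threshold at order three up to logarithmic factors.

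Section 2 discusses earlier work, and Section 3 defines the model. Sections 4 and 5 present the two theorems, and Section 6 concludes. Complete proofs are in Appendix A.

## 2 Related work

The study of implicit regularization in matrix factorization began with [8] and was extended to deep factorizations in [2]. Recovery under restricted isometry was proved in [11, 17], and [12] related the dynamics to a greedy low-rank search. A guarantee for tubal factorizations, which have a matrix-like singular value decomposition, appears in [10].

For the CP factorization considered here, Razin, Maman and Cohen [15] derived a conservation law and an equation for component norms, both of which we use. For the Huber loss, and an initialization with one dominant component, they showed that the flow follows a rank one trajectory. Their recovery statement assumes that rank one trajectories converge to the ground truth. Modified gradient methods for fully observed tensors were analyzed in [18, 7].

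The closest work is by Yarotsky, Golikov and Gusev [19]. For a fully observed and exactly orthogonal target, they show that the vanishing-initialization limit is a race between components, decided by blow-up times that they call activation clocks. Our proof of Theorem 1 uses the same clocks. Related races appear in multi-spiked tensor PCA [3] and in online learning of shallow networks [16]. Under full observation only one tensor fits the data, so the question of generalization does not arise in [18, 7, 19]. To our knowledge, Theorem 1 is the first guarantee that plain gradient flow over an overparameterized CP factorization recovers a tensor from underdetermined measurements.

Methods designed for tensor completion need only about $d^{N/2}$ entries [9, 13, 5], whereas we need about $d^{N-1}$. Those methods rely on spectral steps. Randomly initialized gradient descent is expected to need substantially more data [5], and the exponent $N-1$ corresponds to the threshold for gradient dynamics in tensor PCA [4].

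## 3 Tensor factorization

Fix an order $N\ge3$. For a tuple $x=(x^1,\dots,x^N)$ of vectors in $\mathbb R^d$, write $\otimes x=x^1\otimes\cdots\otimes x^N$. We use $|\cdot|$ for Euclidean norms of vectors and tuples. For a tensor $Y$, the spectral norm is $\|Y\|=\max_{|x^n|=1}\langle Y,\otimes x\rangle$. The ground truth is
$$T=\sum_{i=1}^r\lambda_i\cdot\otimes u_i,\qquad |u_i^n|=1,\qquad 1/\kappa\le\lambda_i\le1,$$
and its *coherence* is $\mu=\max_{n,\,i\ne i'}|\langle u_i^n,u_{i'}^n\rangle|$.

We observe $\mathcal A(T)$ for a linear map $\mathcal A$, and put $H=\mathcal A^*\mathcal A$. In *tensor completion*, each entry is observed independently with probability $p$, and $H$ is $1/p$ times the projection onto observed entries. A factorization of width $R$ has parameters $\theta=(w_1,\dots,w_R)$ and objective
$$\phi(\theta)=\tfrac12\langle W-T,H(W-T)\rangle,\qquad W=\sum_{j=1}^R\otimes w_j .$$
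For $R\ge d^{N-1}$ it can express every tensor. We study gradient flow,
$$\dot\theta=-\nabla\phi(\theta),\qquad w_j^n(0)=\alpha g_j^n,$$
where the $g_j^n$ are independent standard Gaussian vectors, independent of $T$ and $H$. Following [8, 14], the solution selected by implicit regularization is $\lim_{\alpha\to0}\lim_{t\to\infty}W(t)$.

## 4 Implicit regularization can recover low-rank tensors exactly

### 4.1 A condition on the measurements

In mode $n$, let $P$ be the orthogonal projection onto $\operatorname{span}\{u_i^n\}_i$. Put $Q=I-P$ and $|x|_*=|Px|+\sqrt d\,|Qx|$.

**Definition 1.** $H$ is *$\delta$-isometric* if $\|(H-I)(\otimes x)\|\le\delta\prod_n|x^n|$ for all $x$. It is *$\delta$-accurate* if $\|(H-I)(\otimes x)\|\le\delta\prod_n|x^n|_*$ for all $x$.

By polarization, the restricted isometry property for rank two tensors with constant $\delta$ implies the first condition. The second condition is weaker, and also covers completion.

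**Proposition 1.** *With probability at least $1-1/d$, each of the following holds, where $C$ depends only on $N$.*

1. *In tensor completion with $p\ge\ln d/d$, $r\mu\le1/2$ and $\|u_i^n\|_\infty\le\nu/\sqrt d$, the operator $H$ is $\delta$-accurate for $\delta=C(\nu\sqrt r)^N\ln^{N-2}d\,/\sqrt{pd^{N-1}}$.*
2. *If $\mathcal A$ has $m\ge Cd$ rows with independent $\mathcal N(0,1/m)$ entries, then $H$ is $\delta$-isometric for $\delta=C\sqrt{d/m}$.*

The proof is in Subappendix A.3.

### 4.2 Only $r$ components grow

**Theorem 1.** *For every $N\ge3$ there are constants $\Lambda_0$, $A$ and $C_1<C_2$ with the following property. Let $\Lambda\ge\max\{r,\kappa,\ln d,\Lambda_0\}$ and $\Lambda^8\le R\le e^d$. Put*
$$L=\ln R,\qquad \varepsilon=\Lambda^{-15N}L^{-\frac{N-1}{N-2}},\qquad \delta=\varepsilon\,(L/d)^{\frac{N-2}2}.$$
*Suppose that $\mu\le\varepsilon$ and that $H$ is $\delta$-accurate. Then, with probability at least $1-1/\Lambda$ over $g$, there are distinct indices $j_1,\dots,j_r$ such that the following hold for all $\alpha\le(dR)^{-C_2}$, with $\bar t=4A\kappa(\alpha\sqrt L)^{-(N-2)}$.*

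1. *For $j\notin\{j_1,\dots,j_r\}$ and $t\le\bar t$, we have $|w_j(t)|\le(dR)^{C_1}\alpha$.*
2. *The errors $\|W(\bar t)-T\|_F$ and $\|\otimes w_{j_i}(\bar t)-\lambda_i\cdot\otimes u_i\|_F$ are at most $(dR)^{C_1}\alpha^N$.*
3. *If $\alpha$ is sufficiently small, the flow converges to a point of zero loss. Moreover,*
$$\lim_{\alpha\to0}\lim_{t\to\infty}W(t)=T .$$

*Proof sketch (full proof in Subappendix A.4).* While they are small, the components race along each ground truth direction. The winner grows to full size and removes that direction from the residual, which stops its competitors.

The difficulty is that the race is decided by coordinates that are $\sqrt{d/L}$ times smaller than the components themselves. A worst-case bound on the measurement error would overwhelm these coordinates. However, multilinear dynamics commute with flipping the signs of two modes. The displacement caused by the error is therefore an odd Lipschitz function of the initialization, and Gaussian concentration supplies the missing factor. The error also depends on the trajectory. We show that it stays close to a member of a small deterministic family, and take a union bound over that family. ∎

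### 4.3 Completion and sensing

**Corollary 1.** *For every $N\ge3$ there are $c,C>0$ such that the following holds for large $d$. Let $T$ be a sum of $r\le d^c$ outer products of independent standard Gaussian vectors, rescaled so that $\max_i\lambda_i=1$. Observe each entry with probability $p\ge(r\ln d)^C/d$. For any width $d\le R\le d^N$, the conclusions of Theorem 1 hold with probability $1-O(1/\ln d)$.*

*Proof.* By Gaussian tail bounds, $\kappa\le2$, $\mu=O(\sqrt{\ln d/d})$ and $\nu=O(\sqrt{\ln d})$ with probability $1-O(1/d)$. Apply Proposition 1 and Theorem 1 with $\Lambda=\max\{r,\ln d\}$ and $c=1/(31N)$. ∎

This affirms Conjecture 1. By part 2 of the theorem, an inverse polynomial initialization gives inverse polynomial error after polynomial flow time.

For orders $N\ge5$, greater width improves the guarantee. At the largest width allowed, the exponent of $d$ is bounded independently of $N$.

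**Corollary 2.** *Let $\mu=0$, $r,\kappa\le\ln d$ and $R=\lfloor e^d\rfloor$. For large $d$, the conclusions of Theorem 1 hold with probability $1-O(1/\ln d)$ given $Cd^{\,3+2/(N-2)}\ln^{30N}d$ Gaussian measurements.*

*Proof.* Take $\Lambda=\ln d$ and use part 2 of Proposition 1. ∎

## 5 Implicit regularization can prefer high rank

### 5.1 A simple tensor sensing problem

Let $N=3$, let $d$ be large, and put $r=\lceil\ln^8d\rceil$ and $\bar d=d-r$. Let $V$ be the orthogonal complement of the standard basis vectors $e_1,\dots,e_r$. Write $\Pi_V$ for the projection onto $V$, and fix a unit vector $v\in V$. Define
$$T=\sum_{i=1}^re_i^{\otimes3},\qquad Z=\sqrt{r/\bar d}\;v\otimes\Pi_V,\qquad HW=W+\frac{\langle Z,W\rangle T+\langle T,W\rangle Z}{r}.\tag{1}$$

**Proposition 2.** *$H$ is positive semidefinite and $d^{-1/2}$-isometric. Its restricted isometry constant for rank $k$ is at most $2\sqrt{k/\bar d}$. The tensors of zero loss are $(1-s)T+sZ$ for $s\in\mathbb R$. Among them, $T$ is the unique minimizer of both rank and nuclear norm.*

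*Proof.* The tensors $T$ and $Z$ are orthogonal and have squared Frobenius norm $r$. Hence $H$ has eigenvalue $0$ on $T-Z$, eigenvalue $2$ on $T+Z$, and eigenvalue $1$ on their orthogonal complement.

The isometry bounds follow from $\|T\|=1$, $\|Z\|=\sqrt{r/\bar d}$, and $|\langle Z,W\rangle|\le\sqrt{rk/\bar d}\,\|W\|_F$ for $W$ of rank $k$.

For $s\ne0$, the second-mode unfolding of $(1-s)T+sZ$ has rank at least $\bar d$. Pairing with the tensors $\pm T\pm v\otimes\Pi_V$, which have spectral norm $1$, shows that its nuclear norm is at least $|1-s|r+|s|\sqrt{r\bar d}>r$. ∎

### 5.2 Gradient flow selects the high-rank solution

**Theorem 2.** *Consider the problem in Equation (1), with any width $2d\le R\le d^3$. With probability $1-O(1/\ln d)$, gradient flow converges to zero loss for all sufficiently small $\alpha$, and*
$$\lim_{\alpha\to0}\lim_{t\to\infty}W(t)=Z .$$
*The limit has rank $d-r$ and is orthogonal to $T$.*

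*Proof sketch (full proof in Subappendix A.5).* The spectral norm of $Z$ is small, but every direction in $V$ attains it. A random component can therefore use almost all of its initial norm to grow along $Z$, and only a few coordinates to grow along $T$. We identify the limit process as $\alpha\to0$, show that it learns all $\bar d$ directions of $Z$ before any direction of $T$, and prove that the flow follows it. ∎

This refutes Conjecture 2. For the same $T$ and $R$, Theorem 1 gives recovery from *every* $\delta$-isometric operator with $\delta\le d^{-1/2}/\ln^Cd$. The threshold $d^{-1/2}$ is thus sharp up to logarithmic factors.

## 6 Summary

Implicit regularization towards low rank provably yields generalization in a non-linear network that can express every function on its domain. It requires more accurate measurements than rank minimization does. Without them, the flow can select a solution that minimizes neither rank nor nuclear norm.

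Several questions remain. Our results concern gradient flow and nearly orthogonal factors, and we have not optimized the powers of $r$, $\kappa$ and $\ln d$. Part 3 of Theorem 1 and Theorem 2 do not quantify how small $\alpha$ must be. Theorem 2 uses a constructed operator of order three, so it does not show that $d^{N-1}$ random entries are necessary.

## References

1. P.-A. Absil and K. Kurdyka. On the stable equilibrium points of gradient systems. *Systems & Control Letters*, 2006.
2. S. Arora, N. Cohen, W. Hu and Y. Luo. Implicit regularization in deep matrix factorization. NeurIPS, 2019.
3. G. Ben Arous, C. Gerbelot and V. Piccolo. Permutation recovery of spikes in noisy high-dimensional tensor estimation. arXiv:2412.14650.
4. G. Ben Arous, R. Gheissari and A. Jagannath. Algorithmic thresholds for tensor PCA. *Annals of Probability*, 2020.
5. C. Cai, G. Li, H. V. Poor and Y. Chen. Nonconvex low-rank tensor completion from noisy data. arXiv:1911.04436.
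6. N. Cohen, O. Sharir and A. Shashua. On the expressive power of deep learning: a tensor analysis. COLT, 2016.
7. R. Ge, Y. Ren, X. Wang and M. Zhou. Understanding deflation process in over-parametrized tensor decomposition. NeurIPS, 2021.
8. S. Gunasekar, B. Woodworth, S. Bhojanapalli, B. Neyshabur and N. Srebro. Implicit regularization in matrix factorization. NeurIPS, 2017.
9. P. Jain and S. Oh. Provable tensor factorization with missing data. NeurIPS, 2014.
10. S. Karnik, A. Veselovska, M. Iwen and F. Krahmer. Implicit regularization for tubal tensor factorizations via gradient descent. arXiv:2410.16247.
11. Y. Li, T. Ma and H. Zhang. Algorithmic regularization in over-parameterized matrix sensing and neural networks with quadratic activations. COLT, 2018.
12. Z. Li, Y. Luo and K. Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization: greedy low-rank learning. ICLR, 2021.
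13. A. Montanari and N. Sun. Spectral algorithms for tensor completion. *Communications on Pure and Applied Mathematics*, 2018.
14. N. Razin and N. Cohen. Implicit regularization in deep learning may not be explainable by norms. NeurIPS, 2020.
15. N. Razin, A. Maman and N. Cohen. Implicit regularization in tensor factorization. ICML, 2021.
16. Y. Ren, E. Nichani, D. Wu and J. D. Lee. Emergence and scaling laws in SGD learning of shallow neural networks. 2025.
17. D. Stöger and M. Soltanolkotabi. Small random initialization is akin to spectral learning. NeurIPS, 2021.
18. X. Wang, C. Wu, J. D. Lee, T. Ma and R. Ge. Beyond lazy training for over-parameterized tensor decomposition. NeurIPS, 2020.
19. D. Yarotsky, E. Golikov and Y. Gusev. Vanishing initialization turns diagonal tensor gradient flow into greedy matching. arXiv:2611.29484.
20. Z. Zhou and Y. Zhu. Sparse random tensors: concentration, regularization and applications. *Electronic Journal of Statistics*, 2021.

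# Appendix A. Deferred proofs

## A.1 Notations

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $N$. For a tensor $Y$, write $Y(x)=\langle Y,\otimes x\rangle$. Its gradient in $x$ is $\nabla Y(x)$, with blocks $\nabla_nY(x)$, and
$$|\nabla Y(x)-\nabla Y(\tilde x)|\le C\|Y\|\,(|x|+|\tilde x|)^{N-2}|x-\tilde x|.\tag{2}$$
The tensor $PY$ is obtained by applying $P$ in every mode. Gradient flow reads
$$\dot w_j=\nabla G(w_j),\qquad G=H(T-W).$$
Since $\int|\nabla\phi|^2dt\le\phi(\theta(0))$, the flow exists for all time. Since $\frac d{dt}|w_j^n|^2=2G(w_j)$ for every $n$, the differences $|w_j^n|^2-|w_j^k|^2$ are conserved [15].

## A.2 Useful lemmas

**Lemma 1** (cf. [1]). *Suppose $\phi(\theta^*)=0$. A flow started sufficiently near $\theta^*$ converges to a zero of $\phi$, and this limit tends to $\theta^*$ as the starting point does.*

*Proof.* The Łojasiewicz inequality gives $|\nabla\phi|\ge c\,\phi^b$ near $\theta^*$, for some $b<1$ and $c>0$ depending on $\phi$. While the flow is in this neighborhood, its length is at most $\phi(\theta(0))^{1-b}/(c(1-b))$. It therefore stays there and converges to a critical point, which is a zero by the same inequality. ∎

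**Lemma 2.** *Let $f$ be smooth, and let $\mathcal M$ be a manifold of critical points through $\theta^*$. Suppose the Hessian at $\theta^*$ is positive semidefinite, with kernel of dimension $\dim\mathcal M$. Let $\dot\theta=-\nabla f(\theta)+h$, with $|\theta(0)-\theta^*|$ and $\int_0^t|h|$ sufficiently small. Then, with constants depending on $f$ and $\theta^*$,*
$$|\theta(t)-\theta(0)|\le C\Big(\operatorname{dist}(\theta(0),\mathcal M)+\int_0^t|h|\Big),\qquad \operatorname{dist}(\theta(t),\mathcal M)\le C\big(e^{-ct}+\sup|h|\big).$$

*Proof.* Near $\theta^*$, the quantities $\psi=\sqrt{f-f(\theta^*)}$, $|\nabla f|$ and $\operatorname{dist}(\cdot,\mathcal M)$ are comparable. Thus $\dot\psi\le-c\psi+C|h|$ and $|\dot\theta|\le C\psi+|h|$. Integrating gives both bounds, and the first keeps $\theta$ near $\theta^*$. ∎

For $a\in\mathbb R^N$, let $\pi(a)=\prod_na^n$. Let $\Theta(a)\in(0,\infty]$ be the blow-up time of $a'=\nabla\pi(a)$, the activation clock of [19]. It is homogeneous of degree $-(N-2)$, and $\Theta(a)\ge c|a|^{-(N-2)}$. If $\pi(a)>0$, all the squares $(a^n)^2$ grow at the common rate $2\pi(a)$, so
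$$\Theta(a)=\frac12\int_0^\infty\prod_n\big((a^n)^2+s\big)^{-1/2}ds.\tag{3}$$
Define the cone $\mathcal C=\{a:\pi(a)>0,\ (a^n)^2\le3(a^k)^2\text{ for all }n,k\}$.

**Lemma 3.** *For each $A\ge1$ there are $A'$ and $C$, depending on $A$ and $N$, such that the following holds. Let $a'=\beta\nabla\pi(a)+f$ on $[0,\tau]$, with $\beta\ge0$, $|a(0)|\le A$ and $\int|f|\le1$. Put $\bar\beta=\int\beta$ and $\bar f=C\int|f|/(1+|a|)^{N-1}$.*

1. *If $|a(\tau)|\ge A'$, then $a(\tau)\in\mathcal C$.*
2. *If $\bar\beta+\bar f\le\min\{\Theta(a(0)),2A\}-x$ with $x\in(0,1]$, then $|a(\tau)|\le Cx^{-1/(N-2)}$.*
3. *If $\Theta(a(0))\le A$ and $\bar f<A$, then $\bar\beta\le\Theta(a(0))+\bar f$.*

*Proof.* Each difference $(a^n)^2-(a^k)^2$ changes at rate at most $2|a||f|$. For $A'$ large, it follows that every $(a^n)^2$ lies in $[\frac12,\frac32]\cdot|a|^2/N$ whenever $|a|\ge A'-2$ and $|a|$ is within $2$ of its past maximum.

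Consider the last passage of $|a|$ from $A'-2$ to its first visit to $A'$. No coordinate vanishes there, so $\pi(a)$ has constant sign. The derivative of $|a|$ differs from $N\beta\pi(a)/|a|$ by at most $|f|$, so this sign is positive. Afterwards, as long as $\pi(a)>0$, the norm cannot drop by more than $1$. The coordinates thus remain comparable and $\pi(a)$ remains positive. This proves part 1.

The same argument with $f=0$ shows that every solution that blows up enters $\{\pi>0\}$. By (3), the set $\{\Theta<\infty\}$ is therefore open and $\Theta$ is smooth on it. Blow-up times are lower semicontinuous, so $\{|a|\le A',\ \Theta\le2A\}$ is compact. On this set, and by homogeneity on $\mathcal C$, we get $|\nabla\Theta|\le C(1+|a|)^{-(N-1)}$. Hence, whenever $\Theta(a)<2A$,
$$\big|\Theta(a)'+\beta\big|\le C|f|/(1+|a|)^{N-1}.$$
Integrating gives part 3, because $\Theta>0$. It also gives $\Theta(a(\tau))\ge\min\{\Theta(a(0)),2A\}-\bar\beta-\bar f$. Part 2 follows, since $\Theta\le C|a|^{-(N-2)}$ on $\mathcal C$. ∎

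## A.3 Proof of Proposition 1

Let $\mathbf 1_\Omega$ be the indicator tensor of the observed entries. Theorem 2.1 of [20] states that if $p\ge\ln d/d$, then $\|\mathbf 1_\Omega-\mathbb E\mathbf 1_\Omega\|\le C\sqrt{dp}\,\ln^{N-2}d$ with probability at least $1-1/d$. For unit vectors $y^n$, taking entrywise products gives
$$\langle(H-I)(\otimes x),\otimes y\rangle\le p^{-1}\|\mathbf 1_\Omega-\mathbb E\mathbf 1_\Omega\|\prod_n\|x^n\|_\infty .$$
The Gram matrix of $\{u_i^n\}_i$ has eigenvalues at least $1/2$, so $\|x^n\|_\infty\le\nu\sqrt{2r/d}\,|x^n|_*$. Part 1 follows.

For part 2, fix unit vectors $x^n,y^n$. By Bernstein's inequality, $|\langle(H-I)(\otimes x),\otimes y\rangle|$ exceeds $s\le1$ with probability at most $2e^{-cms^2}$. The expression is $2N$-linear, so its supremum is at most twice its maximum over a product of $1/(4N)$-nets. That product has $e^{Cd}$ points, and a union bound finishes the proof. ∎

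## A.4 Proof of Theorem 1

### A.4.1 Setup

Fix $A=\max\{(2\sqrt N)^{N-2},\sqrt{12+2N}\}$. We take $\Lambda_0$ so large that $\sqrt\Lambda$ exceeds every constant below. Rescale by
$$\sigma=\alpha\sqrt L,\qquad z_j=w_j/\sigma,\qquad \tau=\sigma^{N-2}t,\qquad\bar\tau=4A\kappa .$$
A prime denotes $d/d\tau$, so $z_j'=\nabla G(z_j)$. Define
$$B=\sqrt{d/L},\quad \gamma=\frac1{\Lambda^3L},\quad M=\Lambda^4L^{\frac1{N-2}},\quad\Delta=\varepsilon^2d^{-N},\quad M_1=\Delta^{-2},\quad\varepsilon_1=\Lambda^{18}\varepsilon,\quad \varepsilon_2=\Lambda^{15}\varepsilon .$$
We will use
$$\delta B^{N-2}=\varepsilon\le\Lambda^{-45},\qquad \delta\sqrt d\le\Lambda^{-45},\qquad\varepsilon M^{N-1}\le\Lambda^{-37}.$$

We write $\mathrm{poly}$ for any quantity bounded by $(dR)^C$. The parameters just defined and their inverses are $\mathrm{poly}$, and $\|H(\otimes x)\|\le\mathrm{poly}\prod_n|x^n|$. The constant $C_2$ is chosen last. A term of size $\mathrm{poly}\cdot\sigma^{1/2}$ is then smaller than any of these parameters, and we call it *negligible*.

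In each mode, let $e_1^n,\dots,e_r^n$ be the columns of $U(U^\top U)^{-1/2}$, where $U=[u_1^n\cdots u_r^n]$. They are orthonormal and satisfy $|e_i^n-u_i^n|\le r\varepsilon$. Hence
$$T=\sum_i\lambda_i\cdot\otimes e_i+T_1,\qquad PT_1=T_1,\qquad\|T_1\|_F\le\Lambda^3\varepsilon .$$

### A.4.2 Every race has a clear winner

The vectors $a_{ij}=(\langle e_i^n,z_j^n(0)\rangle)_n$ are independent, with law $\mathcal N(0,I_N/L)$. Let $j_i$ minimize $\Theta(a_{ij})$ over $j$, and let $\Theta_i$ be the minimum. Call $j$ a *contender for $i$* if $\Theta(a_{ij})\le\Theta_i+c_0$.

**Lemma 4.** *There is a constant $c_0\in(0,1]$ such that, with probability at least $1-C\Lambda^{-2}$:*

- *(a) $|a_{ij}|\le A$ and $|z_j(0)|\le AB$ for all $i,j$;*
- *(b) $\Theta_i\le A$ for all $i$;*
- *(c) $\Theta(a_{ij})>\Theta_i+\gamma$ for all $i$ and $j\ne j_i$;*
- *(d) no $j$ is a contender for two different indices.*

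*Proof.* Part (a) follows from $\Pr(\chi_k^2>x)\le2^{k/2}e^{-x/4}$ and a union bound.

With probability at least $cR^{-1/4}$, all coordinates of $a_{ij}$ exceed $1/(2\sqrt N)$, and then $\Theta(a_{ij})\le A$ by (3). So (b) fails with probability at most $r\exp(-cR^{3/4})$.

Let $c_1>0$ be a lower bound for $\Theta$ on $\{|a|\le A\}$. Fix $i,j$ and $x\in(0,1]$, and put $m=\min_{j'\ne j}\Theta(a_{ij'})$. Condition on $m\in[c_1,\infty)$ and on a direction of $a_{ij}$ along which $\Theta$ is finite. By homogeneity, the events $\Theta(a_{ij})<m$ and $\Theta(a_{ij})\le m+x$ take the form $|a_{ij}|>s_1$ and $|a_{ij}|\ge s_0$, where $s_1\le(1+x/c_1)s_0$. If $s_0\le A$, then $s_1^2-s_0^2\le Cx$. The $\chi^2_N$ density gives
$$\Pr(|a_{ij}|\ge s_0)\le e^{L(s_1^2-s_0^2)/2}\Pr(|a_{ij}|>s_1).$$
By symmetry between components, $\Pr(\Theta(a_{ij})<m)\le1/R$. Therefore
$$\Pr\big(c_1\le m\le\Theta(a_{ij})\le m+x<\infty,\ |a_{ij}|\le A\big)\le(e^{CLx}-1)/R .$$

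Taking $x=\gamma$ and summing over $i,j$ proves (c). Now choose $x=c_0$ so that $e^{CLc_0}\le R^{1/4}$. Given (a) and (b), being a contender for $i$ implies an event of probability at most $R^{-3/4}$ that depends only on $(a_{ij'})_{j'}$. These events are independent over $i$, so (d) fails with additional probability at most $r^2R^{-1/2}\le\Lambda^{-2}$. ∎

### A.4.3 The residual on a plateau is nearly deterministic

For $S\subseteq\{1,\dots,r\}$, an *$S$-configuration* is a family $\mathbf x=(s_i,\hat x_i)_{i\in S}$ with
$$\lambda_i/2\le s_i\le2,\qquad|\hat x_i^n|=1,\qquad|\hat x_i^n-e_i^n|\le\varepsilon_1,\qquad|Q\hat x_i^n|\le\Lambda^7\delta .$$
One example is $(\lambda_i,u_i)_{i\in S}$. Put
$$X(\mathbf x)=\sum_{i\in S}s_i\cdot\otimes\hat x_i,\qquad \varrho(\mathbf x)=\max_{i,n}\big|\nabla_n[H(T-X(\mathbf x))](\hat x_i)\big|.$$
The distance between two $S$-configurations is the largest distance between corresponding $s_i$ or $\hat x_i^n$.

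**Lemma 5.** *Any two $S$-configurations satisfy $\operatorname{dist}(\mathbf x,\tilde{\mathbf x})\le4\kappa(\varrho(\mathbf x)+\varrho(\tilde{\mathbf x}))$.*

*Proof.* Write $\nabla_n[H(T-X)](\hat x_i)=\Gamma_{i,n}(\mathbf x)-s_i\hat x_i^n$, where
$$\Gamma_{i,n}=\lambda_ie_i^n\prod_{k\ne n}\langle e_i^k,\hat x_i^k\rangle+\nabla_n\Big[\sum_{i'\ne i}\lambda_{i'}\cdot\otimes e_{i'}-\sum_{i'\in S\setminus\{i\}}s_{i'}\cdot\otimes\hat x_{i'}\Big](\hat x_i)+\nabla_n[T_1+(H-I)(T-X)](\hat x_i).$$
We bound the Lipschitz constant of each term.

- The first is $C\varepsilon_1$-Lipschitz, because $\langle e,\hat x\rangle=1-|\hat x-e|^2/2$ for unit vectors.
- The second is $Cr\varepsilon_1$-Lipschitz, because each summand contains $N-1\ge2$ inner products of size at most $3\varepsilon_1$.
- The third is $C(\Lambda^3\varepsilon+r\delta\sqrt d)$-Lipschitz, by $\delta$-accuracy, $|\hat x_i^n|_*\le2$ and $|\cdot|_*\le2\sqrt d\,|\cdot|$.

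The total is below $1/(4\kappa)$. On the other hand, $|s\hat x-\tilde s\tilde x|^2=(s-\tilde s)^2+s\tilde s|\hat x-\tilde x|^2$ for unit vectors. Some $s_i\hat x_i^n$ therefore differs between the two configurations by at least $\operatorname{dist}/(2\kappa)$. Comparing the two bounds proves the lemma. ∎

For each $S$, fix a minimizer $\mathbf x_S$ of $\varrho$, and put $E_S=(H-P)(T-X(\mathbf x_S))$. These tensors do not depend on the initialization. Since $E_S=(H-I)(T-X)-(X-PX)$, we have $\|E_S\|\le\Lambda^9\delta$. By Lemma 5, every $S$-configuration satisfies
$$\operatorname{dist}(\mathbf x,\mathbf x_S)\le8\kappa\varrho(\mathbf x).\tag{4}$$

Let $\mathcal F$ be the family of paths $\tau\mapsto E_{\{i:\,\tau\ge t_i\}}$, where each $t_i$ is either $\infty$ or a multiple of $\Delta$ in $[0,\bar\tau+2\Delta]$. Then $\ln|\mathcal F|\le C\Lambda^2$.

### A.4.4 Measurement error barely affects the races

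**Lemma 6.** *Outside an event of probability $\Lambda^{-2}$, part (a) of Lemma 4 implies the following. Let $E(\tau)$ be any continuous path on $[0,\tau_*)\subseteq[0,\bar\tau]$ with $\|E\|\le\Lambda^9\delta$ and $\int\|E-\tilde E\|\,d\tau\le\Delta$ for some $\tilde E\in\mathcal F$. Then, for every $j$, the solution of $\zeta_j'=\nabla E(\zeta_j)$ with $\zeta_j(0)=z_j(0)$ satisfies*
$$|\zeta_j|\le2AB,\qquad|P(\zeta_j-z_j(0))|\le\Lambda^{14}\varepsilon .$$

*Proof.* By (2), on the ball of radius $2AB$ these vector fields have Lipschitz constant $C\Lambda^9\varepsilon$ and size at most $C\Lambda^9\varepsilon B$. Solutions starting in the ball of radius $AB$ therefore stay in the larger ball until time $\bar\tau$. By Grönwall's inequality, the displacement $\zeta(\tau)-\zeta(0)$ is a $\Lambda^{11}\varepsilon$-Lipschitz function of $\zeta(0)$.

Fix $\tilde E\in\mathcal F$, a time $\tau$ and indices $i,n$. For the flow of $\tilde E$, consider $\Xi(\zeta(0))=\langle e_i^n,\zeta^n(\tau)-\zeta^n(0)\rangle$. Extend $\Xi$ to the whole space by composing it with the radial projection onto the ball of radius $AB$.

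Flipping the signs of mode $n$ and one other mode commutes with the flow and with this projection. It preserves the Gaussian law and negates $\Xi$. Hence $\mathbb E\,\Xi(z_j(0))=0$. Since $z_j(0)=g_j/\sqrt L$, Gaussian concentration gives
$$\Pr\big(|\Xi(z_j(0))|>\Lambda^{13}\varepsilon\big)\le2e^{-\Lambda^4L/2}.$$

Take a union bound over $i,j,n,\tilde E$ and all multiples $\tau\le\bar\tau$ of $\Delta$. There are at most $e^{L+C\Lambda^2}$ choices. Passing to arbitrary times, and from $\tilde E$ to $E$, changes a solution by at most $CB^{N-1}\Delta\le\varepsilon$. Summing squares over the $rN$ coordinates completes the proof. ∎

From now on we assume the events of Lemmas 4 and 6. They do not depend on $\alpha$, and they hold together with probability at least $1-1/\Lambda$.

### A.4.5 The trajectory

Let $\tau_i$ be the first time at which $|z_{j_i}|=M_1$. From that time on, call $i$ *active*, and write $x=w_{j_i}$ as
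$$x^n=\rho^n(e_i^n+v^n),\qquad v^n\perp e_i^n .$$
Put $X_i=\otimes x$ and $s_i=\|X_i\|_F$. Let $[0,\tau_*)$, with $\tau_*\le\bar\tau$, be the maximal interval on which the following hold.

- **(B1)** $|z_j|\le M_1$ for $j\notin\{j_1,\dots,j_r\}$.
- **(B2)** For active $i$: $\pi(\rho)>0$, $|v^n|\le\varepsilon_1$, $|x^n|\le2$ and $|Qx^n|\le\Lambda^5\delta$.
- **(B3)** $\lambda_i\min\{\tau,\tau_i\}\le\Theta_i+\gamma/4$ for all $i$.

We improve each of these bounds on $[0,\tau_*)$.

**Step 1: active components.** Let $D=W-\sum_{i\text{ active}}X_i$. By (B1), $\|D\|_F$ and $\|HD\|$ are at most $\mathrm{poly}\cdot\sigma^N$. By (B2), $|x^n|_*\le3$ for active components. With $E=(H-P)(T-W)$, it follows that
$$\|(H-I)(T-W)\|\le\Lambda^2\delta,\qquad\|E\|\le\Lambda^7\delta .$$

For active $i$, write $G=\lambda_i\cdot\otimes e_i-X_i+K$, where
$$K=\sum_{i'\ne i}\lambda_{i'}\cdot\otimes e_{i'}-\sum_{i'\ne i\text{ active}}X_{i'}+T_1-D+(H-I)(T-W).$$
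Put $h^n=\nabla_nK(e_i+v)$. The two sums contribute at most $Cr\varepsilon_1^2$ to $|h^n|$, and at most $Cr\varepsilon_1^2\Lambda^5\delta$ to $|Qh^n|$. The tensor $T_1$ does not contribute to $Qh^n$. Hence
$$|h^n|\le\Lambda^4\varepsilon,\qquad|Qh^n|\le\Lambda^3\delta .$$

Let $\omega=\pi(\rho)/(\rho^n)^2>0$, and let $h^n_\perp$ be the part of $h^n$ orthogonal to $e_i^n$. Put $k=\omega(\lambda_i+\langle e_i^n,h^n\rangle)\ge\omega/(2\kappa)$. The term $-X_i$ only shrinks $x^n$ radially, so direct differentiation gives
$$\dot v^n=-kv^n+\omega h_\perp^n,\qquad\tfrac d{dt}\ln|\rho^n|\le k .$$
In particular $e^{-\int k}\le\min\{1,|\rho^n(\tau_i)|/|\rho^n|\}$, where the integral starts at activation. We apply variation of constants to $v^n$ and to $Qv^n$. Since $|x(\tau_i)|=\sigma M_1$ is negligible, this gives
$$|v^n|\le|v^n(\tau_i)|+2\Lambda^5\varepsilon,\qquad|x^n-\rho^ne_i^n|\le5\Lambda^5\varepsilon,\qquad|Qx^n|\le5\Lambda^4\delta.\tag{5}$$

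Next, $G(x)=s_i(\lambda_i-s_i+\chi)$ with $|\chi|\le3\Lambda^4\varepsilon$. Therefore
$$\dot s_i=\Big(s_i^2\sum_n|x^n|^{-2}\Big)(\lambda_i-s_i+\chi),\qquad s_i^2\sum_n|x^n|^{-2}\ge Ns_i^{2-2/N}.$$
Thus $s_i\le\lambda_i+3\Lambda^4\varepsilon$, and the conservation law gives $|x^n|\le3/2$. It also gives $s_i(\tau_i)^{1/N}\ge c\sigma M_1$.

While $s_i\le\lambda_i-6\Lambda^4\varepsilon$, we have $\dot s_i\ge\varepsilon s_i^{2-2/N}$. In the time variable $\tau$, this lasts at most $C/(\varepsilon M_1)\le\Delta$. Consequently $s_i$ stays bounded away from zero, and
$$|s_i-\lambda_i|\le6\Lambda^4\varepsilon\qquad\text{for }\tau\ge\tau_i+\Delta.\tag{6}$$

Define $\beta_i$ to be $\lambda_i$ before $\tau_i$, to be $\max\{\lambda_i-s_i,0\}$ on $[\tau_i,\tau_i+\Delta)$, and to be $0$ afterwards. By (5), (6) and (B3),
$$\Big\|P(T-W)-\sum_i\beta_i\cdot\otimes e_i\Big\|_F\le\Lambda^7\varepsilon,\qquad\int_0^\tau\beta_i\le\Theta_i+\gamma/2.\tag{7}$$

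**Step 2: removing the measurement error.** Consider a time outside all the intervals $[\tau_i,\tau_i+2\Delta]$, and let $S$ be the active set. The numbers $s_i$ and the vectors $\operatorname{sign}(\rho^n)x^n/|x^n|$ form an $S$-configuration $\mathbf x$ with $X(\mathbf x)=W-D$. Hence
$$\varrho(\mathbf x)\le\mathrm{poly}\cdot(|\nabla\phi|+\sigma^N).\tag{8}$$
By (4), the same bound holds for $\|E-E_S\|$. Its integral is negligible, because
$$\int_0^{\tau_*}|\nabla\phi|\,d\tau\le\big(\bar\tau\,\sigma^{N-2}\phi(\theta(0))\big)^{1/2}.$$
For each $i$ activated before $\tau_*$, round $\tau_i+\Delta$ up to a multiple $t_i$ of $\Delta$. Put $t_i=\infty$ otherwise. This gives $\tilde E\in\mathcal F$. The excluded intervals contribute at most $4r\Lambda^9\delta\Delta$ to $\int\|E-\tilde E\|$, so Lemma 6 applies to $E$.

Put $y_j=z_j-\zeta_j+Pz_j(0)$. Then $y_j(0)=Pz_j(0)$ and $|z_j-y_j|\le3AB$. Moreover,
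$$y_j'=\nabla[P(T-W)](Pz_j)+\nabla E(z_j)-\nabla E(\zeta_j).$$
In the first term, $|Pz_j-Py_j|\le\Lambda^{14}\varepsilon$. In the remaining difference, $|z_j-\zeta_j|\le|y_j|+A\sqrt r$ and $|z_j|+|\zeta_j|\le CB(1+|y_j|)$. So (2) and (7) give, for every $j$,
$$y_j'=\sum_i\beta_i\nabla(\otimes e_i)(y_j)+f_j,\qquad|f_j|\le\varepsilon_2(1+|y_j|)^{N-1}.\tag{9}$$

**Step 3: the races.** Fix $j$, and consider times until $|y_j|$ first reaches $M$. Then $\int|f_j|\le C\varepsilon_2M^{N-1}\bar\tau\le1/\Lambda$. By (9), the *$i$-coordinates* $(\langle e_i^n,y_j^n\rangle)_n$ satisfy the equation of Lemma 3, with $\beta=\beta_i$ and initial value $a_{ij}$.

If $j$ is not a contender for $i$, then (7) and part 2 of Lemma 3, with $x=c_0/2$, bound its $i$-coordinates by a constant. Also $|Qy_j|\le\int|f_j|\le1$.

By Lemma 4(d), $j$ is a contender for at most one index $i$. Let $a$ be its coordinates for that index, if there is one, and let $\xi$ be the rest of $y_j$. We have shown that $|\xi|\le C\sqrt r\le\Lambda$. The error term of Lemma 3 for $a$ therefore satisfies
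$$\bar f\le C\varepsilon_2\Lambda^{N-1}\bar\tau\le\gamma/8 .$$

If $j\ne j_i$, then Lemma 4(c), (7) and part 2 of Lemma 3 give $|a|\le C\gamma^{-1/(N-2)}\le M/2$. A component that wins no race therefore never reaches $|y_j|=M$. It satisfies $|z_j|\le M+3AB\le M_1/2$, which improves (B1).

If $j=j_i$, then $i$ is not yet active, so $\beta_i=\lambda_i$. Part 3 of Lemma 3 gives $\lambda_i\tau\le\Theta_i+\gamma/8$ throughout this stage.

**Step 4: from winning to activation.** Let $j=j_i$, and suppose $|y_j|$ reaches $M$ before $\tau_*$. At that time $|\xi|\le\Lambda$ and $|a|\ge M/2$, so $a\in\mathcal C$. We claim that from then until activation,
$$a\in\mathcal C,\qquad|\xi|\le2\Lambda+\Lambda^2\varepsilon_2|a|.\tag{10}$$
In and near this region, (9) shows that every $(a^n)^2$ has derivative $2\lambda_i\pi(a)(1+O(\kappa\varepsilon_2))$. These rates are positive and within a factor $2$ of each other. So $a$ stays in $\mathcal C$, and $|a|'\ge c\lambda_i|a|^{N-1}$.

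Equation (9) also gives $|\xi|'\le C|\xi|^{N-1}+C\varepsilon_2|a|^{N-1}$. Using (10),
$$\frac{d|\xi|}{d|a|}\le C\kappa\Big(\frac{|\xi|^2}{|a|^2}+\varepsilon_2\Big)\le C\kappa\Big(\frac{\Lambda^2}{|a|^2}+\varepsilon_2\Big).$$
Integrating gives $|\xi|\le\Lambda+C\kappa\Lambda^2/M+C\kappa\varepsilon_2|a|$. This is strictly below the bound in (10), which proves the claim.

This stage lasts at most $C/(\lambda_iM^{N-2})\le\gamma/(16\lambda_i)$. Together with Step 3, this improves (B3).

At activation, $|a|\ge M_1/2$ and $|z_j-y_j|\le3AB$. So (10) gives $\pi(\rho)>0$ and
$$|v^n(\tau_i)|\le C(B+\Lambda)/M_1+C\Lambda^2\varepsilon_2\le\varepsilon_1/4 .$$
Together with (5) and the bounds on $s_i$ and $|x^n|$ in Step 1, this improves (B2).

By continuity, all three conditions hold strictly at $\tau_*$, including for any component activated exactly at that time. Hence $\tau_*=\bar\tau$.

### A.4.6 Conclusion

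Part 1 of the theorem is (B1).

By (B3), $\tau_i+2\Delta<\bar\tau/2$ for every $i$. On $[\bar\tau/2,\bar\tau]$, the active components thus form a configuration $\mathbf x$ with $S=\{1,\dots,r\}$. The configuration $\mathbf x^*=(\lambda_i,u_i)_i$ has $\varrho=0$. By Lemma 5 and (8),
$$\operatorname{dist}(\mathbf x,\mathbf x^*)\le\mathrm{poly}\cdot(|\nabla\phi|+\sigma^N).\tag{11}$$
It follows that $\phi\le\mathrm{poly}\cdot(|\nabla\phi|^2+\sigma^{2N})$, and so $\dot\phi\le-\phi/\mathrm{poly}+\sigma^{2N}$. In the original time variable this interval has length at least $1/\sigma$. Therefore $\phi(\theta(\bar t))\le\mathrm{poly}\cdot\sigma^{2N}$. The Cauchy–Schwarz inequality for $H$ gives $|\nabla\phi|\le\mathrm{poly}\cdot\sqrt\phi$, and (11) now proves part 2.

By parts 1 and 2 and the conservation law, as $\alpha\to0$ the point $\theta(\bar t)$ approaches a finite set of parameters with $W=T$. In this set, $w_{j_i}^n=\pm\lambda_i^{1/N}u_i^n$ and all other components vanish. Lemma 1 gives part 3. ∎

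## A.5 Proof of Theorem 2

### A.5.1 The limit process

Put $\lambda=\sqrt{r/\bar d}$. For a subspace $F\subseteq V$, define
$$W_F=\lambda\,v\otimes(\Pi_V-\Pi_F),\qquad G_F=H(T-W_F)=\frac{\dim F}{\bar d}\,T+\lambda\,v\otimes\Pi_F .$$
The subspace $F$ represents the directions of $Z$ not yet learned. The following process will describe $z_j=w_j/\alpha$ in time $\tau=\alpha t$.

Start with $F=V$ and $z_j(0)=g_j$, and let $dz_j/d\tau=\nabla G_F(z_j)$. For each component, the coordinates $a_{ij}\in\mathbb R^3$ along $e_i$ evolve separately, by $da/d\tau=(\dim F/\bar d)\nabla\pi(a)$. The only other coordinates that move are
$$y=\langle v,z^1\rangle,\qquad p=\Pi_V(z^2+z^3)/\sqrt2,\qquad q=\Pi_V(z^2-z^3)/\sqrt2 .$$
Their initial values are independent standard Gaussians. Let primes denote derivatives in $\vartheta=\lambda\tau$. Then
$$y'=\tfrac12(|\Pi_Fp|^2-|\Pi_Fq|^2),\qquad p'=y\,\Pi_Fp,\qquad q'=-y\,\Pi_Fq .$$
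The subspace $F$ will only shrink, so $s=\int y\,d\vartheta$ satisfies
$$s''=\tfrac12\big(e^{2s}|\Pi_Fp(0)|^2-e^{-2s}|\Pi_Fq(0)|^2\big),\qquad s(0)=0,\quad s'(0)=y(0).\tag{12}$$

When $s$ blows up to $+\infty$ for some component, that component *escapes*. We remove it, and replace $F$ by the orthogonal complement of $\Pi_Fp(0)$ in $F$. For blow-up to $-\infty$ we use $q$ in place of $p$. The process ends when $F=\{0\}$. If two components escape at once, we freeze $F$ forever.

**Lemma 7.** *With probability $1-O(1/\ln d)$, components escape one at a time, $F$ reaches $\{0\}$ in finite time, and all $a_{ij}$ remain bounded until then.*

*Proof.* Until component $j$ escapes, $F$ agrees with the subspace $F^{(j)}$ of the process run without $j$. Condition on the other components, and on $p(0)$ and $q(0)$ for component $j$. Almost surely, these two vectors have non-zero projections on every non-zero value of $F^{(j)}$.

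Consider two solutions $s_1,s_2$ of (12), with $F=F^{(j)}$, whose initial velocities differ by $\eta>0$. Their difference $h=s_2-s_1$ satisfies $h(0)=0$, $h'(0)=\eta$ and
$$h''\ge2\,|\Pi_Fp(0)|\,|\Pi_Fq(0)|\sinh h\qquad\text{while }h\ge0.\tag{13}$$
In particular, $h$ is positive and increasing.

*Escapes are not simultaneous.* Suppose a solution tends to $+\infty$ at time $\vartheta_*$. Just before $\vartheta_*$ the subspace $F$ is constant, and conservation of energy in (12) gives $e^{-s}\sim|\Pi_Fp(0)|(\vartheta_*-\vartheta)/\sqrt2$. Two such solutions would have $h\to0$, which is impossible. The same holds for $-\infty$. So each blow-up time arises from at most two values of $y(0)$. Almost surely, then, $j$ does not escape at any of the finitely many escape times of the process without $j$.

*Escapes are fast.* For $1\le m\le\bar d$, put $\vartheta_m=C_3\ln^3d/\sqrt m$, where $C_3$ is a large constant. Suppose that $\dim F^{(j)}(\vartheta_m)\ge m$. We use $\Pr(\chi_m^2\le xm)\le\sqrt{ex}$. With probability $1-O(\ln^{-2}d)$ over $p(0),q(0)$, both squared projections in (12) are at least $m/\ln^4d$ throughout $[0,\vartheta_m]$.

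With $k^2=2m/\ln^4d$, inequality (13) then gives $h'^2\ge\eta^2+4k^2\sinh^2(h/2)$. If $\eta\ge1/d$, this forces $h$ to blow up within time $C\ln d/k<\vartheta_m$. The values of $y(0)$ for which $j$ survives until $\vartheta_m$ thus lie in an interval of length $1/d$. Hence
$$\Pr\big(j\text{ survives until }\vartheta_m\text{ and }\dim F(\vartheta_m)\ge m\big)=O(\ln^{-2}d).$$
At least $R-\bar d\ge R/2$ components always survive. Summing over $j$ gives $\Pr(\dim F(\vartheta_m)\ge m)=O(\ln^{-2}d)$.

Take a union bound over the powers of two $m\le\bar d$. With probability $1-O(1/\ln d)$, the process ends by time $\vartheta_1$, and
$$\int\frac{\dim F}{\bar d}\,d\tau\le\frac1{\lambda\bar d}\sum_m2m\,\vartheta_m\le\frac{C\ln^3d}{\sqrt r}\le\frac C{\ln d}.$$
With probability $1-O(1/d)$, all $|a_{ij}(0)|\le C\sqrt{\ln d}$. Their clocks are then at least $c/\sqrt{\ln d}$, which exceeds the last integral for large $d$. ∎

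Fix $g$ in this event, and let $0=\tau_0<\tau_1<\dots<\tau_{\bar d}$ be the initial time and the escape times. Constants may now depend on $d$, $R$ and $g$.

Flipping the signs of modes $1$ and $3$ of a component leaves $W(t)$ unchanged, negates $y$, and exchanges $p$ with $q$. We may therefore assume that every escape is to $+\infty$. The unit vectors $\bar p_1,\dots,\bar p_{\bar d}$ successively removed from $F$ form an orthonormal basis of $V$.

### A.5.2 Plateaus are stable

Let $\phi_k$ be the objective of width $k$. Let $\theta_k^*$ consist of the components $\lambda^{1/3}(v,\bar p_l,\bar p_l)$ for $l\le k$. It represents $W_F$, where $F$ is the orthogonal complement of $\bar p_1,\dots,\bar p_k$ in $V$.

Let $\mathcal M_k$ be the set of nearby points whose first-mode vectors are multiples of $v$, and which represent some $W_{F'}$ with $\dim F'=\bar d-k$. These points are critical. They form a manifold of dimension $k+k\bar d$, since the first-mode multiples and the second-mode vectors in $V$ are free and determine the third-mode vectors.

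Perturb the $l$-th component of $\theta_k^*$ by $(\eta_lv+b_l,\ \psi_l,\ \chi_l)$, with $b_l\perp v$. The first variation of $W$ is orthogonal to $T$, so the quadratic form of $H$ on it is its squared Frobenius norm. The second variation is also orthogonal to $T$. The Hessian of $\phi_k$ is therefore $\lambda^{4/3}$ times
$$\sum_l\Big(|b_l|^2+|P\psi_l|^2+|P\chi_l|^2+|\Pi_F(\psi_l-\chi_l)|^2\Big)+\sum_{l,l'}\Big(\eta_l\mathbf 1_{l=l'}+\langle\bar p_l,\psi_{l'}\rangle+\langle\bar p_{l'},\chi_l\rangle\Big)^2 .$$
This form is positive semidefinite. Its kernel has dimension
$$3dk-k(d-1)-2rk-k(\bar d-k)-k^2=k+k\bar d .$$
So Lemma 2 applies to $\phi_k$ and $\mathcal M_k$ at $\theta_k^*$.

### A.5.3 The flow follows the limit process

We prove the following statement by induction on $k$.

**($S_k$)** *There are times $t_k(\alpha)$, with $\alpha t_k\to\tau_k$ as $\alpha\to0$, at which the first $k$ escaping components tend to $\theta_k^*$, and every other component satisfies $w_j/\alpha\to z_j(\tau_k)$.*

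The case $k=0$ is immediate. Assume $(S_k)$ for some $k<\bar d$. Write $\theta$ for the $k$ escaped components and $x$ for the next one to escape. Put $X=\otimes x$.

**Before the escape.** Choose $\tau'<\tau_{k+1}$ so that, in the limit process, the next component has $y(\tau')=2K$. Here $K$ is large and will be chosen below.

While all components outside $\theta$ are $O(\alpha)$, their force on $\theta$ is $O(\alpha^3)$. By Lemma 2, $\theta$ moves by $o(1)$ in time $O(1/\alpha)$, so $G=G_F+o(1)$. By continuous dependence, the rescaled components follow the limit process until $t'=\tau'/\alpha$, and in particular they do remain bounded.

Lemma 2 also gives a point $\theta^\circ\in\mathcal M_k$ with $|\theta(t')-\theta^\circ|\le\alpha^2$ for small $\alpha$. It represents some $W_{F^\circ}$, where $F^\circ\to F$.

**The escape.** Decompose
$$x^1=yv+b,\qquad x^2=\frac{p+q}{\sqrt2}+o_2,\qquad x^3=\frac{p-q}{\sqrt2}+o_3,$$
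where $b\perp v$, $p,q\in F^\circ$ and $o_2,o_3\perp F^\circ$. Put $\xi=(b,q,o_2,o_3)$ and $Y=|\xi|+|\theta-\theta^\circ|$. In the limit process, the coordinates corresponding to $\xi$ stay bounded up to $\tau_{k+1}$. Hence $Y(t')\le C\alpha$ for small $\alpha$, with $C$ independent of $K$.

The tensor $G$ is bounded, because the loss decreases. The components other than $\theta$ and $x$ therefore stay $O(\alpha)$ for a further time $c/\alpha$. During that time,
$$G=G_{F^\circ}-HX+O(Y+\alpha^3).$$
We have $\nabla T(x)=O(|\xi|^2)$ and $\langle T,X\rangle=O(|\xi|^3)$. By the conservation law, $\nabla X(x)=\omega x+O(\alpha^2|x|^3)$, where $\omega=|x|^4/9$. So, while $x$ is bounded,
$$\dot y\approx\tfrac\lambda2(|p|^2-|q|^2)-\omega y,\quad\dot p\approx(\lambda y-\omega)p,\quad\dot q\approx-(\lambda y+\omega)q,\quad(\dot b,\dot o_2,\dot o_3)\approx-\omega(b,o_2,o_3),\tag{14}$$
with errors at most $C\big(Y^2+|x|^2(Y+\alpha^2)\big)$. When $y>0$, only these errors can increase $|\xi|$.

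The second-mode and third-mode vectors of $\theta^\circ$ lie in $V$ and are orthogonal to $F^\circ$. The inner products of $x^2$ and $x^3$ with the corresponding vectors of $\theta$ are thus $O(Y)$. Also $\nabla T=O(Y^2)$ at the components of $\theta$. Hence the force exerted on $\theta$ by all other components is at most $C(|x|^2Y+\alpha^3)$. Lemma 2 and (14) now give
$$Y(t)\le C\alpha+C\int_{t'}^t(|x|^2+Y)\,Y\,dt.\tag{15}$$

Fix a small $\epsilon>0$. Consider the maximal interval starting at $t'$, of length at most $c/\alpha$, on which
$$K\alpha\le y\le\lambda^{1/3}-\epsilon,\qquad Y\le K_1\alpha .$$
On it, the conservation law gives $|p|^2=2y^2+O(K_1^2\alpha^2)$ and $|x|^2=3y^2+O(K_1^2\alpha^2)$. If $K$ is large in terms of $K_1$ and $\epsilon$, then for small $\alpha$,
$$\dot y=y^2\big(\lambda-y^3+O(K_1^2/K^2)+o(1)\big)\ge c_\epsilon y^2 .$$
The interval thus has length at most $1/(c_\epsilon K\alpha)$, and $\int|x|^2dt\le C/c_\epsilon$ on it. Grönwall's inequality applied to (15) gives
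$$Y\le C\alpha\exp\big(C/c_\epsilon+CK_1/(c_\epsilon K)\big).$$

Choose $K_1$ large in terms of $\epsilon$, and then choose $K$ large. The last bound is then below $K_1\alpha$, and the length of the interval is below $c/\alpha$. So the interval ends with $y=\lambda^{1/3}-\epsilon$. By (14), the direction of $p$ changes during the interval by at most
$$\int_{K\alpha}^{\lambda^{1/3}}C\Big(\frac{K_1^2\alpha^2}y+K_1\alpha y\Big)\frac{dy}{c_\epsilon y^2}\le\frac{CK_1^2}{c_\epsilon K^2}+o(1).$$

Let $\alpha\to0$, then $K\to\infty$, then $\epsilon\to0$. At the end of the interval, $(\theta,x)$ tends to $\theta_{k+1}^*$ and the rescaled time tends to $\tau_{k+1}$. The other rescaled components move by $O(1/(c_\epsilon K))$ during the interval, so they tend to $z_j(\tau_{k+1})$. A diagonal choice of $\epsilon$ and $K$ as functions of $\alpha$ gives $(S_{k+1})$.

**Conclusion.** By $(S_{\bar d})$, the parameters at time $t_{\bar d}$ tend to $\theta^*_{\bar d}$ padded with zero components. This point represents $Z$ and has zero loss. Lemma 1 completes the proof. ∎
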